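# Moving Anchor Extragradient Methods for Moving Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a static minimax problem, fixed and moving anchors have the same optimal worst-case order. We show that they separate when the saddle point itself moves. Let a monotone $R$-Lipschitz operator be translated by an unknown vector of length at most $\epsilon$ in each of $N$ rounds, starting from a known solution. Every fixed anchor schedule with steps at most $1/R$ has worst-case final squared gradient norm $\Omega(R^2\epsilon^2N^{2/3})$. One moving anchor attains $16R^2\epsilon^2\log(N+1)$, and no deterministic first-order method improves this order. For the average over all rounds, a second moving anchor method attains $O(R^2\epsilon^2\log^2N)$. This is optimal among span methods with fixed or continuously adapted coefficients, and for cocoercive operators we determine the leading constant. Both algorithms cover negative comonotone problems. Neither needs strong monotonicity, a bounded domain, or knowledge of $\epsilon$.

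## 1. Introduction

For a smooth minimax problem
$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathbb R^{d_2}}L(x,y),$$
the squared norm of the saddle operator $G=(\nabla_xL,-\nabla_yL)$ is a standard measure of suboptimality. The EAG method of Yoon and Ryu [21] and the FEG method of Lee and Kim [10] reduce it at the optimal rate $O(1/k^2)$. They do so by pulling every iterate toward the starting point, called the anchor. Alcala, Chow and Sunkula [1] let the anchor move along the gradient. They proved that the rate survives, and observed better constants in experiments.

Since a fixed anchor is already order-optimal, the static worst case leaves only a constant to gain. We therefore ask:

*If the saddle point moves, does the anchor have to move too, and how small can it keep the gradient?*

We study the simplest such model, in which the whole problem is translated along an unknown path. It includes quadratic games and equality-constrained quadratic programs with drifting linear terms, as long as they remain solvable.

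### 1.1. Motivations and Contributions

A saddle point with speed $\epsilon$ travels at most $\epsilon n$ in $n$ rounds. In the same time, a static accelerated method turns that distance into a gradient of size $O(R\epsilon)$. One might therefore expect a bounded tracking error. We show that this is impossible, and determine the growth. Write $D$ for the initial distance to the saddle point.

1. Fixed anchors lose a power of $N$. Every schedule with steps at most $1/R$ has final squared gradient norm $\Omega(R^2\epsilon^2N^{2/3})$ on some planar bilinear problem (Theorem 3.1).
2. For convex-concave problems, the optimal final squared gradient norm over all deterministic methods is
$$\Theta\big(R^2D^2/N^2+R^2\epsilon^2\log N\big).$$
One anchor moving against the gradient attains it (Theorems 4.2 and 4.4).
3. A second method bounds the sum of squared gradient norms by $O(R^2\log^2N)$ times the sum of squared displacements. We prove a matching lower bound for span methods with continuous coefficients. For $\rho$-cocoercive operators, one query per round and $D\le\epsilon$, the optimal mean squared residual in this class is
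$$(1+o(1))\,\frac{\epsilon^2\log^2N}{\pi^2\rho^2}$$
(Theorems 5.2 and 5.3).

## 2. Prior Work & Preliminaries

### 2.1. Fixed, moving and dual anchors

After [1], Yuan and Zhang [22] and Tran-Dinh and Nguyen-Trung [17] obtained $o(1/k^2)$ rates and convergence of the iterates for moving anchors. A restarted variant is studied in [16]. All of these works concern a static operator.

The closest algorithm to that of Section 4 is Dual-FEG [20]. We borrow its averaged gradient, with weights that count down to a deadline, but use different weights and a different Lyapunov functional. The robustness of dual anchors to oracle errors is studied in [19] and [9]. For nonexpansive maps on normed spaces, the bound of [9] turns persistent errors of size $\delta$ into a residual term $O(\delta\log N)$. In Euclidean spaces, Remark 4.3 improves this to $O(\delta\sqrt{\log N})$.

### 2.2. Time-varying problems

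Tracking bounds in terms of squared displacements are known for contractive algorithms and under strong convexity-concavity [7], [2]. Without such assumptions, the bounds we know involve the size of the region visited. Simonetto [15] obtains a mean squared residual of order $D^2/N+\epsilon X+\epsilon^2$ for averaged maps with images bounded by $X$. This is of order $\epsilon^2N$ when the solution travels a distance $\epsilon N$. See also [2] for games on compact sets, and [11] for regularization toward a fixed center.

These works allow more general changes than translation. To our knowledge, the optimal rates for translation have not been determined before.

### 2.3. Preliminaries

Let $G:\mathbb R^d\to\mathbb R^d$ be $R$-Lipschitz, with $G(0)=0$, and $\rho$-comonotone:
$$\langle G(z)-G(z'),z-z'\rangle\ge\rho\|G(z)-G(z')\|^2 .$$
Convex-concave problems have $\rho=0$. Negative $\rho$ admits nonconvex-nonconcave problems, and positive $\rho$ is cocoercivity.

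In round $k=0,\dots,N$, the algorithm may make two queries to
$$G_k(z)=G(z-z_k^*).$$
It knows $N$, $R$ and $\rho$, but not the path $(z_k^*)$. Put
$$v^0=z_0^*-z^0,\qquad v^k=z_k^*-z_{k-1}^*\quad(k\ge1),\qquad D=\|v^0\|.$$
The path has *speed at most* $\epsilon$ if $\|v^k\|\le\epsilon$ for all $k\ge1$.

Some link between the operators is necessary. If only their zeros had to move slowly, one could take $G_k=0$ for $k<N$, and then present a static problem at distance $\epsilon N$.

Fix $\alpha\in[0,1/R]$ with
$$\eta:=\alpha+2\rho>0.$$
The choice $\alpha=1/R$ covers the range $\rho>-\frac1{2R}$ of [10] and [1]. Both of our algorithms choose vectors $z^k,h^k$ and take the half step
$$z^{k+1/2}=z^k+\alpha\big(h^k-G_k(z^k)\big),\qquad g^k=G_k(z^{k+1/2}),\qquad f^k=g^k-h^k. \tag{2.1}$$
When $\rho>0$ one may take $\alpha=0$, which uses one query per round.

**Lemma 2.1.** *Put $w^k=z^{k+1/2}-z_k^*-\rho g^k$ and $w^{-1}=g^{-1}=0$. Then*
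$$\langle g^i-g^j,w^i-w^j\rangle\ge0\qquad(-1\le i,j\le N), \tag{2.2}$$
$$\langle f^k,\;z^{k+1/2}-z^k-\rho f^k\rangle\le-\tfrac\eta2\|f^k\|^2. \tag{2.3}$$

*Proof.* The first inequality is comonotonicity of $G$. For the second, let $u=G_k(z^k)-h^k$, so that $z^{k+1/2}-z^k=-\alpha u$. Lipschitz continuity gives $\|f^k-u\|\le\alpha R\|u\|\le\|u\|$. Squaring yields $\langle f^k,u\rangle\ge\frac12\|f^k\|^2$. ∎

## 3. Fixed anchor algorithms under drift

Consider the iteration
$$\begin{aligned}
z^{k+1/2}&=z^k+\beta_k(z^0-z^k)-\alpha_k'G_k(z^k),\\
z^{k+1}&=z^k+\beta_k(z^0-z^k)-\alpha_kG_k(z^{k+1/2}),
\end{aligned}\tag{3.1}$$
with prescribed $\beta_k\in[0,1]$ and $\alpha_k,\alpha_k'\in[0,1/R]$. The schedule may depend on $N$ and $\epsilon$. This class contains extragradient, both versions of EAG, and monotone FEG. The proof below shows that weak anchoring allows resonance, while strong anchoring drags the iterate back to an outdated point.

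**Theorem 3.1.** *There are absolute constants $c>0$ and $N_0$ with the following property. For $N\ge N_0$ and every schedule in (3.1), some $R$-smooth bilinear function on $\mathbb R\times\mathbb R$ and some path of speed at most $\epsilon$ with $D=0$ give*
$$\|G_N(z^N)\|^2\ge cR^2\epsilon^2N^{2/3}.$$

*Proof.* Normalize $R=\epsilon=1$ and $z^0=z_0^*=0$. Identify the plane with $\mathbb C$. The function $L=-\omega xy$, with $|\omega|\le1$, has $G(z)=i\omega z$. The error $u^k=z^k-z_k^*$ satisfies
$$u^{k+1}=\mu_ku^k-\beta_kr_kz_k^*-v^{k+1},$$
where $r_k=1-i\omega\alpha_k$ and $\mu_k=(1-\beta_k)r_k-\omega^2\alpha_k\alpha_k'$. Hence $u^N=-\sum_{k=1}^N\Phi_k(\omega)v^k$, where $\Phi_k$ is the terminal value $\phi_N$ of
$$\phi_k=1,\qquad\phi_{j+1}=\mu_j\phi_j+\beta_jr_j.$$
Choosing unit vectors $v^k$ that align the summands gives
$$|G_N(z^N)|=|\omega|\sum_{k=1}^N|\Phi_k(\omega)|. \tag{3.2}$$

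Compare $\Phi_k$ with the terminal value $\Psi_k=\psi_N$ of
$$\psi_k=1,\qquad\psi_{j+1}=e^{-i\omega\alpha_j}\big((1-\beta_j)\psi_j+\beta_j\big).$$
Since $|\psi_j|\le1$ and $|r_j-e^{-i\omega\alpha_j}|\le\omega^2/2$, we have
$$|\phi_{j+1}-\psi_{j+1}|\le(1+\tfrac32\omega^2)|\phi_j-\psi_j|+\tfrac32\omega^2.$$
Therefore
$$|\Phi_k-\Psi_k|\le e^{3\omega^2(N-k)/2}-1. \tag{3.3}$$

The function $\Psi_k$ is a characteristic function. Run independent trials $l=k,\dots,N-1$ with success probabilities $\beta_l$. Let $\tau$ be the last success, or $k$ if there is none. Then $\Psi_k(\omega)=\mathbb Ee^{-i\omega X_k}$ for $X_k=\sum_{l=\tau}^{N-1}\alpha_l$. Set
$$n=\lceil N^{2/3}\rceil,\qquad\sigma=1-\prod_{l=N-n}^{N-1}(1-\beta_l).$$

*Case 1: $\sigma\le1/4$.* For $k>N-n$, the variable $X_k$ takes a single value with probability at least $3/4$, so $|\Psi_k|\ge1/2$. Take $\omega=1/(3\sqrt n)$. By (3.3), $|\Phi_k|\ge1/4$ for these $n$ indices. Thus (3.2) is at least $\sqrt n/12$.

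*Case 2: $\sigma>1/4$.* For $k\le N-n$ we have $\Pr(0\le X_k\le n)>1/4$. Draw $\omega$ from the density $n(1-n|\omega|)$ on $[-1/n,1/n]$. For fixed $X$, the mean of $\cos\omega X$ is
$$\left(\frac{\sin(X/2n)}{X/2n}\right)^2.$$
This is always nonnegative, and exceeds $0.9$ when $0\le X\le n$. So the mean of $\operatorname{Re}\Psi_k$ exceeds $0.225$.

Let $F(\omega)$ be the average of $|\Phi_k(\omega)|$ over $1\le k\le N-n$. The error (3.3) tends to zero uniformly, because $N/n^2\to0$. For large $N$, then, $F\le2$ and the mean of $F$ is at least $1/5$. The interval $|\omega|<1/(40n)$ has probability at most $1/20$. Hence some $|\omega|\ge1/(40n)$ has $F(\omega)\ge1/10$, and (3.2) is at least $(N-n)/(400n)$.

Both lower bounds are of order $N^{1/3}$. ∎

## 4. Moving anchor with a deadline

Set
$$\lambda_k=\frac2{N-k+2},\qquad b_k=\alpha+\frac{\eta(N-k)}4,\qquad\bar z^0=z^0,\qquad h^0=0.$$
After the half step (2.1), update
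$$h^{k+1}=(1-\lambda_k)h^k+\lambda_kg^k, \tag{4.1}$$
$$\bar z^{k+1}=\bar z^k-\tfrac\eta2g^k+\lambda_k\alpha\big(g^k-G_k(z^k)\big), \tag{4.2}$$
$$z^{k+1}=\bar z^{k+1}-b_{k+1}h^{k+1}. \tag{4.3}$$
The output is $z^{N+1/2}$. When $\rho=0$, the half step takes the familiar anchored form
$$z^{k+1/2}=z^k+\frac4{N-k+4}(\bar z^k-z^k)-\alpha G_k(z^k).$$
Apart from its extragradient correction, (4.2) is an anchor update of the type in [1], with the constant negative step $\gamma_k=-\eta/2$.

The Lyapunov functional compares each new point with a weighted average of all earlier ones. Define probability distributions on the indices by
$$P_0=\delta_{-1},\qquad P_{k+1}=(1-\lambda_k)P_k+\lambda_k\delta_k.$$
The mean of $g^j$ under $P_k$ is $h^k$. Let $\hat w^k$ be the mean of $w^j$, and put
$$C_k=\tfrac12\sum_{i,j}P_k(i)P_k(j)\langle g^i-g^j,w^i-w^j\rangle,\qquad
s^k=\frac{\lambda_k}\eta\big(z^k-z_k^*-\rho h^k-\hat w^k\big).$$
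The covariance $C_k$ is nonnegative by (2.2). It is the quantity appearing in the transportation formula of [3].

**Lemma 4.1.** *The functional*
$$V_k=\frac{2\lambda_k}\eta C_k+\|s^k\|^2+\|h^k+s^k\|^2$$
*satisfies $V_k\ge\frac12\|h^{k+1}\|^2$ for $0\le k\le N$. For $0\le k<N$, it satisfies*
$$V_{k+1}\le V_k+\frac{8\|v^{k+1}\|^2}{\eta^2(N-k+1)}.$$

*Proof.* Write $\lambda=\lambda_k$, $f=f^k$ and $Y=\langle f,w^k-\hat w^k\rangle$. Expanding around the means gives
$$C_k+Y=\sum_jP_k(j)\langle g^k-g^j,w^k-w^j\rangle\ge0.$$
It follows that $C_k+\lambda Y\ge0$, and that
$$C_{k+1}=(1-\lambda)^2C_k+\lambda(1-\lambda)(C_k+Y)=(1-\lambda)(C_k+\lambda Y). \tag{4.4}$$

First we treat the half step. By definition,
$$w^k-\hat w^k=\frac\eta\lambda s^k+z^{k+1/2}-z^k-\rho f. \tag{4.5}$$
Put $t=s^k-\lambda f$. Then (2.3) gives
$$\frac{2\lambda^2}\eta Y\le2\lambda\langle f,s^k\rangle-\lambda^2\|f\|^2=\|s^k\|^2-\|t\|^2.$$
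Since $h^{k+1}+t=h^k+s^k$, the quantity
$$W=\frac{2\lambda}\eta(C_k+\lambda Y)+\|t\|^2+\|h^{k+1}+t\|^2$$
satisfies
$$\tfrac12\|h^{k+1}\|^2\le W\le V_k. \tag{4.6}$$
This proves the first claim.

Next let $k<N$, and treat the anchor update. We use the identities
$$b_{k+1}=b_k-\tfrac\eta4,\qquad\lambda b_k=\lambda\alpha+\tfrac\eta2(1-\lambda),\qquad g^k=h^{k+1}+(1-\lambda)f.$$
With (4.1)–(4.3), they give
$$\begin{aligned}
z^{k+1}-z^k&=-\tfrac\eta2g^k+\lambda\alpha\big(g^k-G_k(z^k)\big)-\lambda b_kf+\tfrac\eta4h^{k+1}\\
&=\lambda(z^{k+1/2}-z^k)-\eta(1-\lambda)f-\tfrac\eta4h^{k+1}.
\end{aligned}\tag{4.7}$$
Combine this with $\hat w^{k+1}-\hat w^k=\lambda(w^k-\hat w^k)$ and (4.5) to obtain
$$\frac\eta{\lambda_{k+1}}s^{k+1}=(1-\lambda)\frac\eta\lambda t-\frac\eta4h^{k+1}-v^{k+1}.$$
For $\theta=1/(N-k+1)$ we have $\lambda_{k+1}=2\theta$ and $\lambda_{k+1}(1-\lambda)=(1-\theta)\lambda$. Therefore
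$$s^{k+1}=(1-\theta)t-\theta q,\qquad q=\tfrac12h^{k+1}+\tfrac2\eta v^{k+1}.$$
Equation (4.4) and convexity of the squared norm now yield
$$\begin{aligned}
V_{k+1}&\le(1-\theta)W+\theta\big(\|q\|^2+\|h^{k+1}-q\|^2\big)\\
&=(1-\theta)W+\theta\Big(\tfrac12\|h^{k+1}\|^2+\tfrac8{\eta^2}\|v^{k+1}\|^2\Big).
\end{aligned}$$
Apply (4.6) to finish. ∎

**Theorem 4.2.** *For every path, the algorithm (2.1), (4.1)–(4.3) satisfies*
$$\|G_N(z^{N+1/2})\|^2\le\frac{16}{\eta^2}\left(\frac{D^2}{(N+2)^2}+\sum_{k=1}^N\frac{\|v^k\|^2}{N-k+2}\right).$$
*In particular, if $\rho=0$, $\alpha=1/R$ and the speed is at most $\epsilon$, then*
$$\|G_N(z^{N+1/2})\|^2\le\frac{16R^2D^2}{(N+2)^2}+16R^2\epsilon^2\log(N+1).$$

*Proof.* We have $V_0=2\|s^0\|^2=8D^2/(\eta^2(N+2)^2)$. Since $\lambda_N=1$, we also have $h^{N+1}=g^N$, so $\|g^N\|^2\le2V_N$. Sum the inequalities of Lemma 4.1. ∎

**Remark 4.3 (oracle errors).** Let $S$ be a nonexpansive map with fixed point $z^*$, evaluated with arbitrary errors of norm at most $\delta$. Run the method on $I-S$ with $\rho=\frac12$ and $\alpha=0$, so that $\eta=1$. The displacement $z^k-z^0$ is linear in the oracle answers. Let $\zeta^k$ be the part contributed by the errors. By (4.7), $\|\zeta^{k+1}-\zeta^k\|\le\frac74\delta$. The points $z^k-\zeta^k$ form an exact run against the path $z_k^*=z^*-\zeta^k$. Hence
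$$\|z^N-S(z^N)\|\le\frac{4D}{N+2}+7\delta\sqrt{\log(N+1)}.$$

### 4.1. Proof of optimality

We place one static hard instance at each dyadic distance from the deadline. The resisting oracle technique is that of Nemirovsky [13]; see also [21].

**Theorem 4.4.** *Fix $D,\epsilon\ge0$ and any deterministic algorithm making two queries per round, with output $z$. There are an $R$-smooth bilinear function and a path of speed at most $\epsilon$, with $\|v^0\|=D$, such that*
$$\|G_N(z)\|^2\ge\frac{R^2D^2}{4(N+2)^2}+\frac{R^2\epsilon^2}{16}\lfloor\log_2(N+1)\rfloor.$$

*Proof.* Take $z^0=0$. A *block* of size $n$ consists of orthonormal vectors $e_1,\dots,e_{2n}$, with the odd ones in the $x$-space and the even ones in the $y$-space. On a block, define
$$Ke_i=\tfrac R2(e_{i+1}-e_{i-1}),\qquad e_0=e_{2n+1}=0.$$
We use mutually orthogonal blocks and set $K=0$ on their orthogonal complement. Then $K$ is skew, has norm at most $R$, and exchanges the two spaces. So $G=K$ is the saddle operator of an $R$-smooth bilinear function.

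In each block, the unit vectors $a=n^{-1/2}\sum_ie_{2i}$ and $o=n^{-1/2}\sum_ie_{2i-1}$ satisfy
$$Ka=-\frac R{2\sqrt n}e_1,\qquad Ko=\frac R{2\sqrt n}e_{2n}.$$
Consequently,
$$\langle K(z-\delta a),o\rangle=\frac{R\delta}{2n}\qquad\text{whenever }z\perp e_{2n}. \tag{4.8}$$

Use one block of size $N+2$, in which the component of $z_k^*$ is always $Da$. It is *active* in every round. For each $0\le j<\lfloor\log_2(N+1)\rfloor$, use a further block of size $2^{j+1}$, with its own vector $a$, and set
$$v^k=\epsilon a\qquad\text{when }2^j\le N-k+1<2^{j+1}.$$
This block is active in the last $2^{j+1}-1$ rounds, and its final displacement is $2^j\epsilon$. All remaining $v^k$ are zero. Every block of size $n$ is thus active during at most $2n-2$ queries.

Choose the basis vectors during the run. At the $i$th query for which a block is active, choose its $e_i$ orthogonal to all vectors already chosen and to all queries so far, including the current one. After the run, choose the remaining vectors in the same way, and also orthogonal to the output. Dimension $O(N)$ suffices.

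The component of that $i$th query in the block lies in $\operatorname{span}(e_1,\dots,e_{i-1})$. Since $Ka$ is a multiple of $e_1$, the answer involves only $e_1,\dots,e_i$. Inactive blocks contribute zero. Each answer is therefore determined when it is given, and agrees with the final operator.

In every block the output is orthogonal to $e_{2n}$. Sum the squares of (4.8) over the blocks. ∎

## 5. Moving anchor for tracking in every round

We now measure $\sum_k\|g^k\|^2$. For sequences indexed by $0,\dots,N$, matrices act on the time index, and $\|g\|^2=\sum_k\|g^k\|^2$. Define
$$a_j=4^{-j}\binom{2j}j,\qquad p_j=a_{j-1}-a_j=\frac{a_{j-1}}{2j},\qquad\ell_N=\sum_{j=0}^Na_j^2.$$
Both $(a_j)$ and $(p_j)$ are positive and decreasing, and $\sum_{j\ge1}p_j=1$. The bound $a_j^2\le1/(\pi j)$ gives
$$\ell_N\le1+\frac{1+\log N}\pi\qquad(N\ge1).$$

Let $A$ be the lower triangular matrix with $A_{kj}=a_{k-j}$. Since $\sum_ja_jx^j=(1-x)^{-1/2}$, its square is the lower triangular matrix $\Sigma$ of ones. Its inverse $B$ has unit diagonal and $B_{kj}=-p_{k-j}$ for $k>j$. This factorization, and the nuclear norm of $\Sigma$ used below, also govern differentially private counting [6], [8]. Set
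$$Q=\frac{A^\top A+AA^\top}{2\ell_N},$$
and note that $Q_{kk}\le1$.

The algorithm takes the half step (2.1) with
$$\bar z^k=a_kz^0+\sum_{j=1}^kp_jz^{k-j+1/2},\qquad
h^k=\sum_{j=1}^kp_jg^{k-j},\qquad
z^k=\bar z^k-\eta\sum_{j<k}Q_{kj}f^j. \tag{5.1}$$
The anchor is a convex combination of the starting point and the earlier half steps. Observe that $f=Bg$.

The next lemma replaces the Lyapunov functional. It is an instance of the multiplier inequality for monotone maps of Willems and Brockett [18].

**Lemma 5.1.** $\langle Bg,Bw\rangle\ge0$.

*Proof.* Let $M=B^\top B$. For $i>j$,
$$M_{ij}=-p_{i-j}+\sum_{l=1}^{N-i}p_lp_{l+i-j}\le0.$$
Since $(B\mathbf1)_i=a_i$, the row sums satisfy
$$(M\mathbf1)_i=a_i-\sum_{l=1}^{N-i}p_la_{i+l}\ge0.$$
By (2.2), every term in the following expansion is nonnegative:
$$\langle Bg,Bw\rangle=\sum_i(M\mathbf1)_i\langle g^i,w^i\rangle+\sum_{i>j}(-M_{ij})\langle g^i-g^j,w^i-w^j\rangle.\qquad∎$$

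**Theorem 5.2.** *For every path, the algorithm (2.1), (5.1) satisfies*
$$\sum_{k=0}^N\|G_k(z^{k+1/2})\|^2\le\frac{4\ell_N^2}{\eta^2}\Big(D^2+\sum_{k=1}^N\|z_k^*-z_{k-1}^*\|^2\Big).$$

*Proof.* Translate the iterates and the path so that $z^0=0$. Then $z^*=\Sigma v$, so $Bz^*=Av$ and
$$(Bw)^k=(z^{k+1/2}-z^k-\rho f^k)+(z^k-\bar z^k)-(Av)^k.$$
Apply Lemma 5.1 and (2.3), followed by $Q_{kk}\le1$:
$$\begin{aligned}
0&\le-\tfrac\eta2\|f\|^2-\eta\sum_{j<k}Q_{kj}\langle f^k,f^j\rangle-\langle f,Av\rangle\\
&\le-\tfrac\eta2\langle f,Qf\rangle-\langle A^\top f,v\rangle\\
&=-\frac\eta{4\ell_N}\big(\|g\|^2+\|A^\top f\|^2\big)-\langle A^\top f,v\rangle\\
&\le-\frac\eta{4\ell_N}\|g\|^2+\frac{\ell_N}\eta\|v\|^2.
\end{aligned}$$
The last step is Young's inequality. ∎

### 5.1. Proof of optimality

Allow $m$ queries per round, and put $T=m(N+1)$. Denote the answers by $u^1,\dots,u^T$. A *continuous span method* makes its $i$th query at
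$$z^0-\sum_{j<i}H_{ij}u^j,$$
where each $H_{ij}$ is a bounded continuous function of the inner products of $u^1,\dots,u^{i-1}$. One query in each round, specified in advance, is *scored*. Constant coefficients already cover both of our algorithms, and those of [1] with any prescribed parameters.

Write $\chi_k=\sum_{j=1}^k1/j$, with $\chi_0=0$.

**Theorem 5.3.** *Let $\rho,\epsilon>0$ and $N\ge1$. For every continuous span method, there are a $\rho$-cocoercive operator and a path with $\|v^k\|\le\epsilon$ for $0\le k\le N$, such that the squared norms of the scored answers sum to at least $\Gamma\epsilon^2$. Here*
$$\Gamma=\frac{\big(\sum_{k=0}^N\chi_k^{2/3}\big)^3}{(\pi\rho T)^2}=(1+o(1))\frac{N\log^2N}{\pi^2m^2\rho^2}.$$

*Proof.* We use the Gram matrix formulation of performance estimation [4], [14]. Let $E$ be the matrix selecting the scored queries. Let $P_{ik}=1$ if query $i$ occurs in round $k$ or later, and $P_{ik}=0$ otherwise. Then $EP=\Sigma$. The positions of the queries relative to the current zero are
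$$r=-Hu-Pv,$$
where $H$ is strictly lower triangular. With $u^0=r^0=0$, define
$$c_{ij}=\langle u^i-u^j,r^i-r^j\rangle-\rho\|u^i-u^j\|^2\qquad(0\le i<j\le T).$$
For fixed $H$, these are linear functions of the Gram matrix $X$ of $(u,v)$.

*Step 1: constant coefficients.* We claim that for every $H$, some $X\succeq0$ of trace one satisfies
$$c_{ij}\ge0\quad\text{for all }i<j,\qquad\|Eu\|^2-\Gamma\|v^k\|^2\ge0\quad\text{for all }k. \tag{5.2}$$

Suppose not. By the minimax theorem, a nonnegative combination of the left sides is strictly negative on the compact set $\{X\succeq0:\operatorname{tr}X=1\}$. Perturb the weights so that all are positive. Scale them so that the weights $\nu_k$ of the second family sum to one, and put $\Lambda=\operatorname{diag}(\nu_k)$.

For scalar sequences, the weighted sum of the $c_{ij}$ has the form $2u^\top M(r-\rho u)$. The symmetric matrix $M$ is positive definite, because every $c_{0j}$ has positive weight. Thus, for all nonzero scalar $(u,v)$,
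$$|Eu|^2-\Gamma v^\top\Lambda v-2u^\top M\big((H+\rho I)u+Pv\big)<0.$$
Maximizing over $v$ gives, for $u\ne0$,
$$|Eu|^2+\Gamma^{-1}|\Lambda^{-1/2}P^\top Mu|^2<2u^\top M(H+\rho I)u.$$
Sum this over the columns $u$ of $M^{-1/2}$. Since $\operatorname{tr}H=0$, the coefficients of the method disappear:
$$\|EM^{-1/2}\|_F^2+\Gamma^{-1}\|M^{1/2}P\Lambda^{-1/2}\|_F^2<2\rho T.$$
The nuclear norm of a product is at most the product of the Frobenius norms. Therefore
$$\|\Sigma\Lambda^{-1/2}\|_*<\rho T\sqrt\Gamma. \tag{5.3}$$

Hilbert's inequality [12] states that the matrix with zero diagonal and off-diagonal entries $1/(\pi(i-k))$ has operator norm at most one. Pair this matrix with $\Sigma\Lambda^{-1/2}$, and apply Hölder's inequality with $\sum_k\nu_k=1$:
$$\|\Sigma\Lambda^{-1/2}\|_*\ge\frac1\pi\sum_{k=0}^N\frac{\chi_{N-k}}{\sqrt{\nu_k}}\ge\frac1\pi\Big(\sum_{k=0}^N\chi_k^{2/3}\Big)^{3/2}=\rho T\sqrt\Gamma.$$
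This contradicts (5.3) and proves the claim.

*Step 2: adaptive coefficients.* Let $\mathcal B(H)$ be the convex set of Gram matrices satisfying
$$c_{ij}\ge0\ \text{ for all }i<j,\qquad\max_k\|v^k\|\le\epsilon,\qquad\|Eu\|^2\ge\Gamma\epsilon^2.$$
The inequality $c_{0i}\ge0$ implies $\rho\|u^i\|\le\|r^i\|$. Induction on $i$ then gives $\|u^i\|\le C\max_k\|v^k\|$, where $C$ depends only on $\rho$, $T$ and the bound on the coefficients.

In particular, the solution of (5.2) has $v\ne0$, and rescaling it shows that $\mathcal B(H)$ is nonempty. Moreover, all the sets $\mathcal B(H)$ arising from the method lie in one compact convex set $\mathcal X=\{X\succeq0:\operatorname{tr}X\le C'\}$.

The method defines a continuous map $X\mapsto H(X)$. So the correspondence $X\mapsto\mathcal B(H(X))$ on $\mathcal X$ has a closed graph and nonempty convex values. Kakutani's fixed point theorem gives $X\in\mathcal B(H(X))$.

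*Step 3: the operator.* Realize this $X$ by vectors $(u,v)$. The inequalities $c_{ij}\ge0$ say that $r^i\mapsto r^i-2\rho u^i$ is well defined and nonexpansive. By Kirszbraun's theorem [5, 2.10.43], it extends to a nonexpansive map $S$ of the whole space. Then $G=(I-S)/(2\rho)$ is $\rho$-cocoercive, with $G(0)=0$ and $G(r^i)=u^i$.

By induction on $i$, the method run on this operator and the path with increments $v^k$ receives exactly the answers $u^i$. Their scored squared norms sum to at least $\Gamma\epsilon^2$. ∎

For $\rho>0$, take $\alpha=0$ in Theorem 5.2 and $m=1$ in Theorem 5.3. With $D\le\epsilon$, both bounds on the mean squared residual are $(1+o(1))\,\epsilon^2\log^2N/(\pi^2\rho^2)$.

A $1/R$-cocoercive operator is monotone and $R$-Lipschitz. Hence $\Theta(R^2\epsilon^2\log^2N)$ is the optimal mean for continuous span methods on monotone Lipschitz operators. In particular, no such method attains the rate of Theorem 4.2 in all rounds at once.

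## 6. Conclusion

When a minimax problem drifts, moving the anchor reduces the worst-case growth of the squared gradient norm from a power of $N$ to a logarithm. The optimal order is $\log N$ at a known deadline. For continuous span methods it is $\log^2N$ on average.

Several questions remain. Theorem 5.3 does not cover discontinuous rules, and its operator need not come from a saddle function. Theorem 4.4 has neither restriction. The method (5.1) stores its whole history, and we do not know how much memory its rate requires. It would also be useful to identify deformations beyond translation for which logarithmic tracking is possible.
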